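# Predictive Stacking Chooses the Spatial Range by Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive stacking of conjugate geostatistical models is meant to average out weakly identified covariance parameters. We determine what it does with the range of a planar Matérn field, observed with error, under infill asymptotics. The stacking weights collapse on a single random range. Jointly with the field, this range is asymptotically distributed like the range with the *worst* cross-validation score. Between two ranges, however far apart, the choice is therefore a fair coin toss. This holds for stacking of means and of predictive densities, for leave-one-out and $K$-fold validation, for every smoothness, and for irregular locations in any Lipschitz domain. A stacked 95% interval in a gap of the domain can have limiting coverage arbitrarily close to 47.5%, although the true model is a candidate. We also give a closed-form reweighting that asymptotically preserves the stacking criterion and recovers full Bayesian inference for the range and for prediction in gaps.

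## 1. Introduction

The range of a planar Matérn field cannot be estimated consistently from a bounded region (Zhang, 2004; Tang et al., 2021). It is asymptotically irrelevant for interpolation among dense observations (Stein, 1999). It still governs the partial sill and the prediction of the field in unsampled areas, such as the parts of a satellite image hidden by cloud. The data can also carry strong evidence about it, since equivalent Gaussian measures can be almost singular.

Zhang, Tang and Banerjee (2023) proposed handling this parameter by stacking (Breiman, 1996; Yao et al., 2018). They fit conjugate models on a grid of covariance parameters and mix the posteriors with weights chosen by cross-validation. The mixture stands in for the full Bayesian posterior at a small fraction of the cost of Markov chain Monte Carlo. Their limit theorems hold for arbitrary convex weights, so they do not describe the weights that stacking produces. They observe numerically that few weights are positive and that the implied range estimates are unstable or biased. In their aerosol analysis, 95% intervals under cloud cover only 75.9% and 82.1% of the test values. This leaves open whether the stacked posterior accounts for uncertainty about the range as the full posterior does.

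Likelihood methods are better understood. Li (2022) finds the limiting posterior of the range without a nugget, and Li et al. (2023) give contraction rates for the identifiable parameters with one. Castruccio (2026) develops a general efficiency theory under infill and obtains, for noiseless data, a random limit for the maximum likelihood range. For cross-validation, Bachoc (2018) proves predictive optimality on increasing domains, and Bachoc et al. (2017) treat the microergodic parameter of the Ornstein–Uhlenbeck process. Cross-validation can be unreliable between models that predict similarly (Shao, 1993; Sivula et al., 2020), which Cooper et al. (2025) study by simulation for spatial models. We know of no earlier limit theorem for the range chosen by cross-validation or stacking in the plane.

We show that stacking does not average over the range and does not favour the true one. The cross-validation scores of two equivalent models differ by a systematic term of order at most $h$, where $h\to0$ is the effective bandwidth of kriging. They also differ by a symmetric random term. The boundary of the domain makes this term of exact order $h^{1/2}$, so it decides the weights. Boundary terms also dominate a cross-validation scale estimator in Naslidnyk et al. (2023). Our boundary estimates adapt the translation method of Savaré (1998).

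Section 2 describes the models and algorithms. Section 3 states the results, Section 4 gives the corrected algorithm, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Bayesian spatial models and stacking algorithms

### 2.1. Conjugate Bayesian spatial model

Let $\mathcal D\subset\mathbb R^2$ be a bounded, connected, open set with Lipschitz boundary. It may have holes. We observe
$$y_i=z(s_i)+\varepsilon_i,\qquad s_1,\dots,s_n\in\mathcal D .$$
The errors are independent $\mathcal N(0,\tau^2)$ variables, and $z$ is an independent centred Gaussian field on $\mathbb R^2$ with covariance $\sigma^2R_\phi$. Here $R_\phi$ is the Matérn correlation with decay $\phi$, the reciprocal of the range, and known smoothness $\nu>0$. Put $\delta^2=\tau^2/\sigma^2$ and
$$\Gamma_\phi=\phi^{-2\nu}R_\phi,\qquad \theta=\sigma^2\phi^{2\nu},\qquad \lambda=\delta^2\phi^{-2\nu}.$$
The Fourier transform of $\Gamma_\phi$ is $4\pi\nu(\phi^2+|\omega|^2)^{-\alpha}$, where $\alpha=\nu+1$.

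A candidate model fixes $g=(\phi,\lambda)$ and takes $\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma)$. With $\chi=\{s_1,\dots,s_n\}$, this means
$$y\mid\theta\sim\mathcal N\big(0,\theta\{\Gamma_\phi(\chi)+\lambda I\}\big),\qquad \theta\sim\mathrm{IG}(a_\sigma,b_\phi),\quad b_\phi=b_\sigma\phi^{2\nu}.$$
The data are generated under $\mathbb P_0$, with parameters $(\theta_0,\phi_0,\lambda_0)$. We write $g_0=(\phi_0,\lambda_0)$.

### 2.2. Stacking algorithms

Partition $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$. The case $K=n$ is leave-one-out. For $i\in I_k$, let $y_{-k}$ be the data outside fold $k$ and set
$$e_i(g)=y_i-\mathbb E(y_i\mid y_{-k},g),\qquad p_i(g)=p(y_i\mid y_{-k},g).$$
Stacking of means and stacking of predictive densities minimise, respectively,
$$\sum_i\Big(\int e_i(g)\,w(dg)\Big)^2\qquad\text{and}\qquad-\sum_i\log\int p_i(g)\,w(dg)\tag{2.1}$$
over probability measures $w$ on the candidate set. We write $\hat w$ for any measurable minimiser of either criterion, and $\hat w(\phi)$ for the total weight on decay $\phi$. The stacked posterior is $\int p(\cdot\mid y,g)\,\hat w(dg)$.

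## 3. Theoretical results

Let $h=n^{-1/(2\alpha)}$. Two assumptions are in force throughout.

**Assumption 1 (Locations).** There are $r_n=o(h)$ and $c,C>0$ such that, for large $n$, every disc of radius $r_n$ centred in $\mathcal D$ contains at most $Cnr_n^2$ locations, and at least $cnr_n^2$ locations of each training set.

This holds for quasi-uniform locations with leave-one-out validation. It also holds almost surely for independent locations with a density bounded above and below, with either leave-one-out or a fixed number of random folds. To see this, take $r_n=n^{-1/2}\log n$ and use Chernoff's bound. We condition on the locations and folds.

**Assumption 2 (Candidates).** The candidate set is $\bigcup_{\phi\in G_\phi}\{\phi\}\times\Lambda_{\phi,n}$. The set $G_\phi\subset(0,\infty)$ is fixed and finite, with at least two elements. The $\Lambda_{\phi,n}$ are closed subsets of a fixed compact interval $\Lambda\subset(0,\infty)$. Every point of a fixed neighbourhood of $\lambda_0$ is within $Ch$ of each $\Lambda_{\phi,n}$.

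This covers a continuum of noise ratios. It also covers Cartesian grids in $(\phi,\delta^2)$ whose $\delta^2$ grid is wide enough and has mesh $O(h)$. For $\nu=1$, this takes on the order of $n^{1/4}$ values of $\delta^2$.

### 3.1. Stacking weights

Let $\hat\phi_n$ and $\check\phi_n$ be the elements of $G_\phi$ with the smallest and the largest cross-validation error $\sum_ie_i(\phi,\lambda_0)^2$.

**Theorem 3.1 (The range is chosen by chance).** For both stacking algorithms:

1. $\hat w(\hat\phi_n)\to1$ and $\int(\lambda-\lambda_0)^2\,d\hat w\to0$ in probability.
2. For every $\phi\in G_\phi$ and every event $E$ determined by the field $z$,
$$\mathbb P_0(\hat\phi_n=\phi,\ E)-\mathbb P_0(\check\phi_n=\phi,\ E)\to0 .$$
3. For every such $\phi$ and $E$, $\limsup_n\mathbb P_0(\hat\phi_n=\phi,\ E)\le\frac12\mathbb P_0(E)$. If $G_\phi$ has two elements, then
$$\mathbb P_0(\hat\phi_n=\phi,\ E)\to\tfrac12\,\mathbb P_0(E).$$

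The same conclusions hold when (2.1) is minimised over single candidates, provided $Ch$ is replaced by $Ch^2$ in Assumption 2.

*Proof.* See Appendix D. ∎

The last assertion covers cross-validated tuning of a single conjugate model, a strategy used by Finley et al. (2019).

To compare with the likelihood, let $P_\phi$ be the law of $z|_{\mathcal D}$ under the covariance $\theta_0\Gamma_\phi$. These laws are equivalent (Zhang, 2004). Put $\mathcal L_\phi=dP_\phi/dP_{\phi_0}$. As $\phi_1\to\infty$, the variance $\theta_0\phi_1^{-2\nu}$ of the field vanishes, so $\mathcal L_{\phi_1}\to0$ in $\mathbb P_0$-probability. The likelihood thus rejects a distant $\phi_1$ almost without error. Yet with $G_\phi=\{\phi_0,\phi_1\}$, stacking gives $\phi_1$ nearly all the weight half of the time, even on the event $\{\mathcal L_{\phi_1}<10^{-6}\}$.

### 3.2. Posterior prediction in gaps

Fix $s_0\notin\overline{\mathcal D}$, for instance in a hole of $\mathcal D$. Let $\mathcal N(\mu_\phi,V_\phi)$ be the conditional law of $z(s_0)$ given $z|_{\mathcal D}$ under the covariance $\theta_0\Gamma_\phi$.

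**Theorem 3.2 (Undercoverage).** The total variation distance between the stacked posterior of $z(s_0)$ and $\mathcal N(\mu_{\hat\phi_n},V_{\hat\phi_n})$ tends to zero in probability. If $G_\phi=\{\phi_0,\phi_1\}$, the coverage of the equal-tailed stacked 95% interval tends to
$$0.475+\tfrac12\,\mathbb P_0\big(|z(s_0)-\mu_{\phi_1}|\le q\,V_{\phi_1}^{1/2}\big),\tag{3.1}$$
where $q$ is the $0.975$ standard normal quantile. This limit is below $0.95$ for every $\phi_1>\phi_0$, and it tends to $0.475$ as $\phi_1\to\infty$.

*Proof.* See Appendix E. ∎

### 3.3. Reweighted stacking and full Bayesian inference

Stacking does learn $\lambda$. We therefore keep its weights on $\lambda$ and divide each among the ranges by Bayes' rule. Put $Q(g)=y^\top\{\Gamma_\phi(\chi)+\lambda I\}^{-1}y$. The marginal likelihood of $g$ is proportional to
$$m(g)=b_\phi^{a_\sigma}\det\{\Gamma_\phi(\chi)+\lambda I\}^{-1/2}\{2b_\phi+Q(g)\}^{-a_\sigma-n/2}.\tag{3.2}$$
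Given a positive continuous prior density $\pi$ on $G_\phi\times\Lambda$, define
$$\tilde w(\phi,d\lambda)=\frac{\pi(\phi,\lambda)m(\phi,\lambda)}{\sum_{\phi'}\pi(\phi',\lambda)m(\phi',\lambda)}\;\hat w(G_\phi\times d\lambda).\tag{3.3}$$

**Theorem 3.3 (Agreement with full Bayesian inference).** Let
$$\pi_\infty(\phi)\propto\pi(\phi,\lambda_0)\,\mathrm{IG}(\theta_0;a_\sigma,b_\phi)\,\mathcal L_\phi .$$
Both $\tilde w(\phi)$ and the full posterior probability of $\phi$ under the prior $\pi$ converge in probability to $\pi_\infty(\phi)$. Both resulting posteriors of $z(s_0)$ converge in total variation, in probability, to $\sum_\phi\pi_\infty(\phi)\mathcal N(\mu_\phi,V_\phi)$. Replacing $\hat w$ by $\tilde w$ changes the corresponding sum in (2.1) by $O_P(h^{1/2})$.

*Proof.* See Appendix E. ∎

In the example of Theorem 3.2, take a prior that treats the two ranges equally. Then $\pi_\infty(\phi_0)\to1$ in probability as $\phi_1\to\infty$. The limiting coverage after reweighting therefore tends to $0.95$, against $0.475$ before.

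## 4. Implementation of reweighted stacking

**Algorithm 1.**

1. Compute $\hat w$ by either stacking algorithm on a grid in $(\phi,\delta^2)$.
2. For each candidate with positive weight, record $\lambda=\delta^2\phi^{-2\nu}$.
3. For each recorded $\lambda$ and each $\phi'\in G_\phi$, fit the conjugate model with noise ratio $\lambda\phi'^{2\nu}$ and evaluate (3.2).
4. Mix the resulting posteriors with the weights (3.3).

Step 3 requires $|G_\phi|$ Cholesky factorisations per active candidate. These can run in parallel, and no iterative sampling is needed.

## 5. Conclusion and future work

Predictive stacking learns the identifiable ratio $\lambda$ but commits to one range for reasons unrelated to its fit. The resulting error persists in gaps, and a closed-form reweighting removes it.

Our results concern the plane, known smoothness, no trend, and a finite set of ranges. They do not cover validation blocks of fixed spatial size, which violate Assumption 1. The limit may be approached slowly, since $h^{1/2}=n^{-1/8}$ when $\nu=1$. We report no simulations and do not claim that this mechanism explains the aerosol coverage quoted above. Trends, unknown smoothness and three-dimensional domains remain to be studied.

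## References

Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 181–211.

Bachoc, F. (2018). Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. *Bernoulli* 24, 1531–1575.

Bachoc, F., Lagnoux, A. and Nguyen, T. M. N. (2017). Cross-validation estimation of covariance parameters under fixed-domain asymptotics. *J. Multivariate Anal.* 160, 42–67.

Breiman, L. (1996). Stacked regressions. *Mach. Learn.* 24, 49–64.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Cooper, A., Vehtari, A. and Forbes, C. (2025). Joint leave-group-out cross-validation in Bayesian spatial models. arXiv:2504.15586.

Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Math. Geol.* 15, 687–699.

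Finley, A. O., Datta, A., Cook, B., Morton, D. C., Andersen, H. E. and Banerjee, S. (2019). Efficient algorithms for Bayesian nearest neighbor Gaussian processes. *J. Comput. Graph. Statist.* 28, 401–414.

Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman.

Li, C. (2022). Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. *Ann. Statist.* 50, 3334–3363.

Li, C., Sun, S. and Zhu, Y. (2023). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. *J. Amer. Statist. Assoc.*, doi:10.1080/01621459.2023.2191380.

Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior. arXiv:2307.07466.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 176–201.

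Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Sivula, T., Magnusson, M., Matamoros, A. A. and Vehtari, A. (2020). Uncertainty in Bayesian leave-one-out cross-validation based model comparison. arXiv:2008.10296.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Stein, M. L. (1999). *Interpolation of Spatial Data.* Springer.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83, 1044–1070.

Yao, Y., Vehtari, A., Simpson, D. and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. *Bayesian Anal.* 13, 917–1007.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99, 250–261.

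Zhang, L., Tang, W. and Banerjee, S. (2023). Bayesian geostatistics using predictive stacking. arXiv:2304.12414.

## Appendix A. Boundary and sampling estimates

Rescaling the data and $b_\sigma$, we take $\theta_0=1$. Put $\varrho=h^\nu$, so that $n\varrho^2=h^{-2}$.

We use two standard facts about Lipschitz domains. First, a single extension operator is bounded from $H^s(\mathcal D)$ to $H^s(\mathbb R^2)$ for all $s\ge0$ (Stein, 1970, Chapter VI, and interpolation). Second, if a finite set $E\subset\mathcal D$ has fill distance at most $r$, with $r$ small, then
$$\|v\|_{L^2(\mathcal D)}^2\le C\Big(r^{2\alpha}\|v\|_{H^\alpha(\mathcal D)}^2+r^2\sum_{s\in E}v(s)^2\Big)\tag{A.1}$$
(Arcangéli et al., 2007, Theorem 4.1).

Let $(\cdot,\cdot)_\phi$ be the inner product on $H^\alpha(\mathbb R^2)$ with reproducing kernel $\Gamma_\phi$. Let $\Pi_E$ be the orthogonal projection whose null space consists of the functions vanishing on $E$. Thus $\Pi_EF$ is the extension of $F|_E$ with least norm. On $\mathcal H=H^\alpha(\mathcal D)$ put $\langle f,v\rangle_\phi=(\Pi_{\mathcal D}f,v)_\phi$, using any extensions. Inner products and norms of functions without a subscript refer to $\phi_0$. Define $T_\phi$ by
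$$\langle f,v\rangle_\phi=\langle f,(I+T_\phi)v\rangle .$$
The norms are equivalent, so $I+T_\phi$ is positive and boundedly invertible. Write $k_s=\Gamma_{\phi_0}(\cdot-s)|_{\mathcal D}$ and $k_i=k_{s_i}$. Let $\|\cdot\|_+$ be the norm of $\mathcal H_+=H^{\alpha+1}(\mathcal D)$.

**Lemma A.1.** The operator $T_\phi$ is bounded from $\mathcal H$ to $\mathcal H_+$. For $\phi\ne\phi_0$ it has an orthonormal eigenbasis $(u_m)$ whose eigenvalues satisfy $0<|t_m|\le C/m$, and $\|u_m\|_+\le C|t_m|^{-1/2}$.

*Proof.* Let $U=(I+T_\phi)^{-1}-I$, and let $F$ be the least-norm extension of $f$. Then $Uf=(\mathfrak mF)|_{\mathcal D}$, where $\mathfrak m$ is the Fourier multiplier $\{(\phi_0^2+|\omega|^2)/(\phi^2+|\omega|^2)\}^\alpha-1$. This holds for $f=k_s$ and extends by density.

The multiplier has constant sign and $|\mathfrak m|\asymp(1+|\omega|^2)^{-1}$. Hence $U$ is injective, maps $\mathcal H$ boundedly into $H^{\alpha+2}(\mathcal D)$, and satisfies $\|Uf\|_+^2\le C|\langle f,Uf\rangle|$. The singular values of the embedding $H^{\alpha+2}(\mathcal D)\subset\mathcal H$ are $O(1/m)$. All claims now follow from $T_\phi=-U(I+U)^{-1}$. ∎

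Define
$$\mathcal K(u,t)=\sup_{v\ne0}\frac{\langle u,v\rangle^2}{\|v\|^2+t^{-2\alpha}\|v\|^2_{L^2(\mathcal D)}} .$$

**Lemma A.2.** For all sufficiently small $t$:

(a) $\mathcal K(k_s,t)\asymp t^{2\nu}$, uniformly in $s\in\mathcal D$.

(b) $\mathcal K(u,t)\le Ct\|u\|\|u\|_+$ for all $u\in\mathcal H_+$.

(c) If $\phi\ne\phi'$, there is an $f\in\mathcal H$, independent of $t$, with $\mathcal K((T_\phi-T_{\phi'})f,t)\ge ct$.

*Proof.* Let $\mathcal D_t=\{s\in\mathcal D:\operatorname{dist}(s,\partial\mathcal D)>t\}$ and $\tau_\xi F=F(\cdot-\xi)$.

(a) For the upper bound, extend $v$ and use Cauchy–Schwarz with $\int\{(1+|\omega|^2)^\alpha+t^{-2\alpha}\}^{-1}d\omega\le Ct^{2\nu}$. For the lower bound, take a smooth bump of width $t$ centred at $s$.

(b) Let $F$ be the Stein extension of $u$, and put $N_u=\|u\|\|u\|_+$. There is a smooth compactly supported vector field $\mathsf V$ pointing uniformly into $\mathcal D$ along the boundary (Grisvard, 1985, Lemma 1.5.1.9). In each boundary chart, its flow $\Psi_t$ increases the height above the boundary graph at a rate bounded below. Hence $\Psi_{Ct}(\mathcal D)\subset\mathcal D_{2t}$.

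The commutator of $\mathsf V\cdot\nabla$ with $(\phi_0^2-\nabla^2)^{\alpha/2}$ has order $\alpha$. Composition with $\Psi_t$ therefore has norm at most $1+Ct$ on $H^\alpha(\mathbb R^2)$. Also $\|F\circ\Psi_t-F\|\le Ct\|u\|_+$. Since $(\Pi_{\mathcal D_{2t}}F)\circ\Psi_{Ct}=F\circ\Psi_{Ct}$ on $\mathcal D$, we get
$$\|\Pi_{\mathcal D}F\|\le\|\Pi_{\mathcal D_{2t}}F\|+Ct\|u\|_+ .$$
By Pythagoras, $\|\Pi_{\mathcal D}F-\Pi_EF\|^2\le CtN_u$ whenever $\mathcal D_{2t}\subset E\subset\mathcal D$.

Put $F_t=\Pi_{\mathcal D_t}F$. For $|\xi|\le t$ we have $\tau_\xi F_t=\Pi_{\mathcal D_t+\xi}\tau_\xi F$ and $\|\tau_\xi F-F\|^2\le CtN_u$. Thus
$$\|\tau_\xi F_t-\Pi_{\mathcal D}F\|^2\le CtN_u .\tag{A.2}$$
Let $\psi_t=t^{-2}\psi(\cdot/t)$ be a smooth mollifier supported in $|\xi|\le t/2$. The function $F_t$ is the convolution of $\Gamma_{\phi_0}$ with a distribution supported in $\overline{\mathcal D_t}$. So $\psi_t*F_t=\Gamma_{\phi_0}*\gamma$ for some $\gamma\in C_c^\infty(\mathcal D)$. Since $\alpha>1$,
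$$t^{2\alpha}(\phi_0^2+|\omega|^2)^\alpha|\hat\psi(t\omega)|^2\le C\{t^{2\alpha}+\min(1,t^2|\omega|^2)\}.$$
The minimum is comparable to the average of $|e^{i\xi\cdot\omega}-1|^2$ over $|\xi|\le t$. Plancherel's identity and (A.2) give $t^{2\alpha}\|\gamma\|_{L^2}^2\le CtN_u$. Now apply Cauchy–Schwarz and (A.2) to
$$\langle u,v\rangle=\langle u-\psi_t*F_t,v\rangle+\int_{\mathcal D}\gamma v .$$

(c) Here projections and norms on the plane refer to $\phi$. Put $\Pi^\perp=I-\Pi_{\mathcal D}$, and let $f_\gamma=\Gamma_{\phi'}*\gamma$ for $\gamma\in C_c^\infty(\mathcal D)$. We first show that
$$(\xi\cdot\nabla f_\gamma,\Pi^\perp f_\gamma)_\phi>0\quad\text{for some }\gamma\text{ and some unit vector }\xi .\tag{A.3}$$
Suppose not. Then $\|\Pi^\perp f_\gamma\|_\phi$ stays constant as any $\gamma$ is translated continuously within $\mathcal D$. We have $(f_\gamma,v)_\phi=\int(\mathfrak n\gamma)v$, where
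$$\mathfrak n(\omega)=\Big(\frac{\phi^2+|\omega|^2}{\phi'^2+|\omega|^2}\Big)^\alpha=1+\frac{\alpha(\phi^2-\phi'^2)+o(1)}{|\omega|^2}\qquad(|\omega|\to\infty).$$

Place the origin on $\partial\mathcal D$. Take a truncated open cone $\mathcal C\subset\mathcal D$ with vertex at the origin and $-\mathcal C$ outside $\overline{\mathcal D}$. Fix an integer $J>\alpha+1$. The function $\partial_1^J\log|x|$ vanishes on no open set, so there are bumps $\gamma$ in $\mathcal C$ and $v$ in $-\mathcal C$ with $\int(\log|\cdot|*\partial_1^J\gamma)\,v\ne0$.

Let $\gamma_\epsilon=(\partial_1^J\gamma)(\cdot/\epsilon)$ and $v_\epsilon=v(\cdot/\epsilon)$. Their supports are disjoint, so the constant term of $\mathfrak n$ contributes nothing. Scaling and dominated convergence give $|(f_{\gamma_\epsilon},v_\epsilon)_\phi|\asymp\epsilon^4$. Since $v_\epsilon$ vanishes on $\mathcal D$ and $\|v_\epsilon\|_\phi\le C\epsilon^{1-\alpha}$,
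$$\|\Pi^\perp f_{\gamma_\epsilon}\|_\phi\ge c\epsilon^{\alpha+3}.$$

Now slide $\gamma_\epsilon$ along the axis of $\mathcal C$ to a fixed interior point. Away from the origin, the kernel of $\mathfrak n$ is smooth with rapidly decreasing derivatives. So if $v$ vanishes on $\mathcal D$, the $J$th derivatives of $\mathfrak nv$ near that point are bounded by $C\|v\|_\phi$. Integration by parts bounds the translated norm by $C\epsilon^{J+2}$. This contradicts the last display and proves (A.3).

Take $f=f_\gamma$ and $\xi$ from (A.3). Put $F=\Pi^\perp f$, $v=\tau_{t\xi}F$ and $\beta_t=\|v-F\|_\phi$. Since $F$ vanishes on $\mathcal D$, the restriction of $v$ has norm at most $C\beta_t$ in $\mathcal H$ and vanishes on $\mathcal D_t$. Applying (A.1) to a subset of $\mathcal D_t$ with fill distance $O(t)$ gives $\|v\|_{L^2(\mathcal D)}\le Ct^\alpha\beta_t$.

For small $t$, $\langle f,v\rangle_{\phi'}=\int\gamma v=0$. On the other hand, $(f,F)_\phi=\|F\|_\phi^2=\|v\|_\phi^2$, so (A.3) gives
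$$\langle f,v\rangle_\phi=(f-F,v)_\phi=(\tau_{-t\xi}f-f,F)_\phi+\tfrac12\beta_t^2\ge ct+\tfrac12\beta_t^2\ge\sqrt{2ct}\,\beta_t .$$
Using this $v$ in the definition of $\mathcal K$ proves (c). ∎

Let $S$, $S_k$ and $S_{-k}$ evaluate a function in $\mathcal H$ at all locations, in fold $k$, and outside fold $k$. Put $A=S^*S$ and $A_k=S_{-k}^*S_{-k}$.

**Lemma A.3.** Let $A'$ be $A$ or any $A_k$. For each $x>0$ and all $n\ge n_0(x)$,
$$\|v\|^2+x^{-1}\langle v,A'v\rangle\asymp\|v\|^2+x^{-1}n\|v\|_{L^2}^2,\qquad x\langle u,(A'+x)^{-1}u\rangle\asymp\mathcal K(u,x^{1/(2\alpha)}h).$$
The constants do not depend on $x$ or $k$.

*Proof.* Write $r=r_n$ and take a maximal $3r$-separated subset of $\mathcal D$. Choosing locations from the discs of radius $r$ around its points gives at least $cnr^2$ disjoint subsets of each training set, each with fill distance at most $4r$. Averaging (A.1) over them yields
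$$n\|v\|_{L^2}^2\le C\{\langle v,A'v\rangle+nr^{2\alpha}\|v\|^2\}.$$
Extending $v$ and summing the scaled Sobolev inequality over squares of side $r/2$ yields
$$\langle v,Av\rangle\le C\{n\|v\|_{L^2}^2+nr^{2\alpha}\|v\|^2\}.$$
Since $nr^{2\alpha}\to0$, the first claim follows. The second is its dual. ∎

**Lemma A.4.** Let $0<\beta<1$, and let $\mu_n$ be measures on $[0,\infty)$. Suppose that for each $x>0$ and all large $n$,
$$cx^\beta\le\int\frac{x}{a+x}\,\mu_n(da)\le Cx^\beta .$$
Then there is an $L$ such that, for each $x$ and all large $n$, $\mu_n[x/L,xL]\ge cx^\beta/2$.

*Proof.* By the upper bounds at $x/L$ and $xL$, the complement of the interval contributes at most $2Cx^\beta(L^{-\beta}+L^{\beta-1})$ to the integral. ∎

## Appendix B. Cross-validation residuals

Write $\partial=\partial/\partial\lambda$. Bounds on derivatives hold for each fixed order, uniformly in $\lambda\in\Lambda$ and in the fold. The index $k$ denotes the fold containing $i$. Put
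$$e_\lambda=e(\phi_0,\lambda),\qquad e=e(g_0),\qquad d(\phi,\lambda)=e(\phi,\lambda)-e_\lambda .$$
Since $d(\phi_0,\lambda)=0$, expansions in the eigenbasis of $T_\phi$ are needed only for $\phi\ne\phi_0$. Let $\zeta$ be the isonormal process on $\mathcal H$ with $\zeta(k_s)=z(s)$ for $s\in\mathcal D$.

For centred jointly Gaussian vectors,
$$\operatorname{Var}(\xi^\top\xi')\le2\|\operatorname{Cov}\xi\|\;\mathbb E_0\|\xi'\|^2 .\tag{B.1}$$
If $0\preceq H\preceq CI$ has rank at most $n$, then splitting the sum at $m=n$ gives
$$\sum_m|t_m|\langle u_m,Hu_m\rangle\le C\log n .\tag{B.2}$$

**Kriging operators.** Put $G_k(g)=\{A_k+\lambda(I+T_\phi)\}^{-1}$. The kriging predictor from $y_{-k}$, and the conditional variance of $y_i$ when $\theta=1$, are
$$\hat f_k(g)=G_k(g)S_{-k}^*y_{-k},\qquad v_i(g)=\lambda+\lambda\langle k_i,G_k(g)k_i\rangle .$$
Let $M=(A+\lambda_0)^{-1}$. Lemmas A.1–A.3 give
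$$G_k(g)\preceq CM,\qquad\langle k_i,Mk_i\rangle\le C\varrho^2,\qquad\langle u_m,Mu_m\rangle\le Ch|t_m|^{-1/2}.\tag{B.3}$$
By density of $\mathcal H_+$, also $\langle u,Mu\rangle\to0$ for every $u\in\mathcal H$.

The covariance of $\hat f_k(g_0)$ is $A_k(A_k+\lambda_0)^{-1}$, and
$$\hat f_k(g)-\hat f_k(g_0)=G_k(g)\{\lambda_0-\lambda(I+T_\phi)\}\hat f_k(g_0).$$
So every $\partial^j\hat f_k(g)$ has a covariance with bounded norm, rank at most $n$, and trace $O(h^{-2})$. Moreover,
$$\mathbb E_0[\partial^j\{e_i(g)-e_i\}]^2\le C\varrho^2,\qquad \mathbb E_0\{\langle u,\hat f_k(g)\rangle-\zeta(u)\}^2\le C\langle u,Mu\rangle .\tag{B.4}$$
For the second bound, note that at $g_0$ its left side equals $\lambda_0\langle u,G_k(g_0)u\rangle$.

By the partitioned inverse formula (Dubrule, 1983), $e_\lambda=\Sigma_\lambda(SS^*+\lambda)^{-1}y$. Here $\Sigma_\lambda$ is block diagonal with blocks $\lambda\{I+S_k(A_k+\lambda)^{-1}S_k^*\}$. By (B.3), $\Sigma_\lambda$, its inverse and its derivatives are bounded. Hence
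$$\|\operatorname{Cov}\partial^je_\lambda\|\le C .\tag{B.5}$$
Let $B_\lambda u=\Sigma_\lambda S(A+\lambda)^{-1}u$ be the residual vector for the noiseless data $Su$, and put $B=B_{\lambda_0}$. Then $\mathbb E_0\{e_\lambda\zeta(u)\}=B_\lambda u$ and
$$\|\partial^jB_\lambda u\|^2\le C\|Bu\|^2,\qquad\|Bu\|^2\asymp\langle u,AM^2u\rangle\le\langle u,Mu\rangle .\tag{B.6}$$

**Lemma B.1.** We have $\mathbb E_0\|\partial^jd(\phi,\lambda)\|^2\le Ch$. With $d^\circ=\sum_mt_m\zeta(u_m)Bu_m$,
$$\mathbb E_0\|d(\phi,\lambda_0)-d^\circ\|^2\le Ch^{4/3},\qquad|\mathbb E_0\,d(\phi,\lambda_0)^\top\partial^je_\lambda|\le Ch^{-1/3}\quad(j\ge1).$$

*Proof.* The resolvent identity gives $d_i(\phi,\lambda)=\langle q_i,\hat f_k(\phi,\lambda)\rangle$, where
$$q_i=\lambda T_\phi(A_k+\lambda)^{-1}k_i=\sum_mt_m(B_\lambda u_m)_i\,u_m .$$
By (B.3) and (B.6),
$$\sum_i\|\partial^jq_i\|^2\le Ch\sum_m|t_m|^{3/2}\le Ch .\tag{B.7}$$
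This proves the first claim.

For the second, split $q_i$ at $m=m_0$ and use (B.4). By the triangle inequality, the terms $m\le m_0$ contribute at most $C\sum_{m\le m_0}|t_m|\langle u_m,Mu_m\rangle\le Chm_0^{1/2}$ to the root mean square of $\|d-d^\circ\|$. The remaining terms contribute at most $C(h\sum_{m>m_0}|t_m|^{3/2})^{1/2}\le Ch^{1/2}m_0^{-1/4}$. Take $m_0\asymp h^{-2/3}$.

Finally, $\mathbb E_0\,d^{\circ\top}\partial^je_\lambda=\sum_mt_m(Bu_m)^\top\partial^jB_\lambda u_m=O(\log n)$ by (B.2). Since $\mathbb E_0\|\partial^je_\lambda\|^2\le Ch^{-2}$, replacing $d^\circ$ by $d$ costs $O(h^{-1/3})$. ∎

Put $W(\phi)=e^\top d(\phi,\lambda_0)$. Because $e_i$ is independent of $y_{-k}$, it has mean zero.

**Proposition B.2.** Every subsequence has a further subsequence along which $(h^{-1/2}W(\phi))_{\phi\in G_\phi}$ converges in law, jointly with any random variable determined by $z$. The limit $W_\infty$ has almost surely distinct coordinates, and $(z,W_\infty)$ has the same law as $(z,-W_\infty)$.

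*Proof.* Let $\Xi_n(u)=h^{-1/2}e^\top Bu$. By Lemmas A.2(b) and A.3, its variance is at most $C\|u\|\|u\|_+$. Pass to a subsequence on which the covariances of $\Xi_n$ converge on the separable space $\mathcal H_+$. For $u\in\mathcal H_+$ and fixed $v\in\mathcal H$,
$$\operatorname{Cov}\{\Xi_n(u),\zeta(v)\}=h^{-1/2}(Bv)^\top Bu\to0 .\tag{B.8}$$
The same holds with $z(s)$ in place of $\zeta(v)$, for any $s\in\mathbb R^2$. Hence $\Xi_n$ converges in finite-dimensional law, jointly with $z$, to a centred Gaussian process $\Xi$ independent of $z$.

By (B.1), (B.5) and Lemma B.1, $h^{-1/2}W(\phi)$ differs from the centred version of $\sum_{m\le m_0}t_m\zeta(u_m)\Xi_n(u_m)$ by $O(h^{1/6}+m_0^{-1/4})$ in $L^2$. For fixed $m_0$ the centring tends to zero by (B.8). The limit is therefore
$$W_\infty(\phi)=\sum_mt_m\zeta(u_m)\Xi(u_m),$$
with the eigenpairs of $T_\phi$. Replacing $\Xi$ by $-\Xi$ proves the symmetry.

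Let $\phi\ne\phi'$. Take $f$ from Lemma A.2(c), and put $u=(T_\phi-T_{\phi'})f\in\mathcal H_+$. Given $\Xi$, the difference $W_\infty(\phi)-W_\infty(\phi')$ is Gaussian, and its covariance with $\zeta(f)$ is $\Xi(u)$. It therefore suffices to show that $\operatorname{Var}\Xi(u)>0$.

Let $\mu_n$ be $h^{-1}$ times the spectral measure of $A$ at $u$. By Lemmas A.2 and A.3, it satisfies the hypothesis of Lemma A.4 with $\beta=1/(2\alpha)$. Hence $\|Bu\|^2\ge ch$ by (B.6). For $v=\mathbf 1_{[0,x]}(A)u$, the upper bound in that hypothesis gives
$$\|v\|^2\le Cx^\beta h,\qquad\|B(u-v)\|^2\le Cx^{\beta-1}h .$$
Fix $x$ so large that $(Bv)^\top Bu\ge ch/2$. The identity in (B.8) and Cauchy–Schwarz give
$$\operatorname{Var}\Xi_n(u)\ge\frac{\{(Bv)^\top Bu\}^2}{h\|v\|^2}\ge c'>0 .\qquad∎$$

## Appendix C. Expansion of the stacking criteria

Write $\xi\prec a$ if $|\xi|/a=O_P(n^\epsilon)$ for every $\epsilon>0$, after taking the supremum over the candidate parameters. Moment bounds on a function of $\lambda$ and its derivatives give such suprema by the Sobolev inequality on $\Lambda$ or $\Lambda^2$. We use this without further comment.

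Up to increasing affine maps, both criteria in (2.1) have the form
$$L(w)=\int\ell(g)\,dw+\sum_i\rho\Big(\int X_i(g)\,dw\Big),$$
with the following ingredients.

| | $X_i(g)$ | $\ell(g)$ | $\rho(x)$ |
|---|---|---|---|
| Means | $\{e_i(g)-e_i\}/\sqrt{\lambda_0}$ | $e^\top\{e(g)-e\}/\lambda_0$ | $x^2/2$ |
| Densities | $p_i(g)/p_i(g_0)-1$ | $-\sum_iX_i(g)$ | $x-\log(1+x)$ |

Put $X_\lambda=X(\phi_0,\lambda)$, $\ell_\lambda=\ell(\phi_0,\lambda)$ and $Y(\phi,\lambda)=X(\phi,\lambda)-X_\lambda$. Define
$$\Delta(w)=\Big|\int(\lambda-\lambda_0)\,dw\Big|+\int(\lambda-\lambda_0)^2\,dw .$$
If $F(\lambda_0)=0$, Taylor's theorem gives
$$\Big\|\int F(\lambda)\,dw\Big\|\le\Delta(w)\max_{j=1,2}\sup_\lambda\|\partial^jF\| .\tag{C.1}$$

**Lemma C.1.** Let $\kappa=\min(\nu,1/6)$ and $j\in\{1,2\}$. For both algorithms:

(a) $\|X(g)\|_\infty\prec\varrho$, $\|\partial^jX_\lambda\|_\infty\prec\varrho$ and $\partial^j\ell_\lambda\prec h^{-1}$.

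(b) With probability tending to one, $\|\int X_\lambda\,dw\|\ge ch^{-1}\Delta(w)$ for all $w$.

(c) $\|Y(\phi,\lambda)\|\prec h^{1/2}$ and $Y(\phi,\lambda)^\top\partial^jX_{\lambda'}\prec h^{-1/2}(h^\kappa+|\lambda-\lambda_0|)$.

(d) $\ell(\phi,\lambda)-\ell_\lambda-W(\phi)/\lambda_0\prec h^{1/2}(h^\kappa+|\lambda-\lambda_0|)$.

*Proof for stacking of means.* The bounds on maxima follow from (B.4) and Gaussian moments. For $j\ge1$, the variables $e^\top\partial^je_\lambda$ and $e^\top\partial^jd$ are centred. By (B.1) their variances are $O(h^{-2})$ and $O(h)$. This gives (a) and (d).

By Lemma B.1, $d(\phi,\lambda_0)^\top\partial^je_{\lambda'}$ has mean $O(h^{-1/3})$ and variance $O(h)$. Moving $\lambda_0$ to $\lambda$ changes it by an amount $\prec h^{-1/2}|\lambda-\lambda_0|$. This gives (c).

For (b), let $\mu_n$ be $h^2$ times the sum over $i$ of the spectral measures of $A_k$ at $k_i$. For fixed $w$, spectral calculus gives
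$$\mathbb E_0\Big\|\int(e_\lambda-e)\,dw\Big\|^2=h^{-2}\int\frac{a\,\psi_w(a)^2}{(a+\lambda_0)^3}\,\mu_n(da),\qquad\psi_w(a)=\int\Big\{\lambda-\lambda_0-\frac{(\lambda-\lambda_0)^2}{a+\lambda}\Big\}dw .$$
By Lemmas A.2(a) and A.3, Lemma A.4 applies with $\beta=\nu/\alpha$. So two fixed disjoint compact intervals in $(0,\infty)$ each have $\mu_n$-mass at least $c$.

Take $a_1<a_2$, one from each interval. Then $\psi_w(a_2)-\psi_w(a_1)\ge c\int(\lambda-\lambda_0)^2dw$, and hence $|\psi_w(a_1)|+|\psi_w(a_2)|\ge c\Delta(w)$. The expectation above is thus at least $ch^{-2}\Delta(w)^2$.

By (B.1), each $(\partial^je_\lambda)^\top\partial^le_{\lambda'}$ with $j,l\ge1$ deviates from its mean by $\prec h^{-1}$. Applying (C.1) in both variables, the squared norm deviates from its mean by $\prec h^{-1}\Delta(w)^2$, uniformly in $w$. This proves (b).

*Proof for stacking of densities.* We reduce to the first case in four steps.

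**Step 1: a variance inequality.** Write $y$ as a linear image of a standard normal vector $\eta$, and let $\nabla$ be the gradient in $\eta$. If $F_i$ is a function of $(e_i,y_{-k})$ and $F_i,\nabla F_i\in L^2$, then
$$\mathbb E_0\Big[\sum_i\{F_i-\mathbb E_0(F_i\mid y_{-k})\}\Big]^2\le C\sum_i\mathbb E_0\|\nabla F_i\|^2 .\tag{C.2}$$
To prove this, write $e_i=v_i(g_0)^{1/2}o_i^\top\eta$ with unit vectors $o_i$. By (B.5), $\sum_io_io_i^\top\preceq CI$. Let $E_i$ integrate out the direction $o_i$. It is an orthogonal projection preserving each Wiener chaos, and $E_iF_i=\mathbb E_0(F_i\mid y_{-k})$.

For $P$ in the $p$th chaos, the one-dimensional Gaussian Poincaré inequality gives
$$\sum_i\|(I-E_i)P\|_{L^2}^2\le C\,\mathbb E_0\|\nabla P\|^2=Cp\|P\|_{L^2}^2 .$$
By duality, the $p$th chaos components satisfy $\|\sum_i(I-E_i)F_{i,p}\|_{L^2}^2\le Cp\sum_i\|F_{i,p}\|_{L^2}^2$. Summing over $p$ proves (C.2).

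**Step 2: the predictive scales.** The predictive law of $y_i$ is Student with $N_k=2a_\sigma+n-|I_k|\asymp n$ degrees of freedom. Its squared scale is
$$\varsigma_i(g)=\hat\theta_k(g)v_i(g),\qquad\hat\theta_k(g)=\{2b_\phi+Q_k(g)\}/N_k,$$
where $\lambda Q_k(g)=\|y_{-k}\|^2-\langle S_{-k}^*y_{-k},\hat f_k(g)\rangle$.

For a polynomial of degree at most two in $y_{-k}$, write $O_*(a)$ if it and its first four $\lambda$-derivatives have $L^2$ norm $O(a)$. By Gaussian hypercontractivity, these variables and their gradients then have every $L^p$ norm $O(a)$. The resolvent identity, (B.2) and (B.3) give
$$\begin{aligned}\partial\{\lambda Q_k(\phi_0,\lambda)\}&=\|\hat f_k(\phi_0,\lambda)\|^2=O_*(h^{-2}),\\ Q_k(\phi,\lambda)-Q_k(\phi_0,\lambda)&=\langle\hat f_k(\phi_0,\lambda),T_\phi\hat f_k(\phi,\lambda)\rangle=O_*(\log n),\\ v_i(\phi,\lambda)-v_i(\phi_0,\lambda)&=-\lambda\langle q_i,G_k(\phi,\lambda)k_i\rangle .\end{aligned}\tag{C.3}$$
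Also $Q_k(g_0)$ is chi-squared with $n-|I_k|$ degrees of freedom. Consequently
$$\varsigma_i(g)-\lambda_0=O_*(\varrho),\qquad\partial\varsigma_i(\phi_0,\lambda)=O_*(\varrho^2),\qquad\varsigma_i(g_0)-v_i(g_0)=O_*(n^{-1/2}).$$
Put $c_i=\sum_{j\le4}\sup_\lambda\|\partial^jq_i\|+(n\varrho)^{-1}\log n$. By (B.7), $\sum_ic_i^2\le Ch$. Moreover,
$$d_i(\phi,\lambda)=O_*(c_i),\qquad\varsigma_i(\phi,\lambda)-\varsigma_i(\phi_0,\lambda)=O_*(\varrho c_i).$$

**Step 3: linearisation.** Let $\vartheta$ be a smooth compactly supported function that equals the identity near zero and has small supremum norm. Let $p(x;r,\varsigma)$ be the centred Student density with $N_k$ degrees of freedom and squared scale $\lambda_0+\vartheta(\varsigma-\lambda_0)$, evaluated at $x+\vartheta(r)$. Define
$$R(x;r,\varsigma,\varsigma_0)=\frac{p(x;r,\varsigma)}{p(x;0,\varsigma_0)}-1+\frac{xr}{\lambda_0},\qquad R_i(g)=R\big(e_i;\,e_i(g)-e_i,\,\varsigma_i(g),\,\varsigma_i(g_0)\big).$$
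With probability tending to one the truncation is inactive for all $i$ and $g$. On that event,
$$X_i(g)=-e_i\{e_i(g)-e_i\}/\lambda_0+R_i(g).\tag{C.4}$$

Differentiating the Student log density shows that $\partial_rR$, $\partial_\varsigma R$ and their derivatives up to a fixed order are bounded by
$$\Omega(x)=C(1+|x|)^C\exp\{\epsilon\min(x^2,N_k)\}.$$
Here $\epsilon$ can be made arbitrarily small through the choice of $\vartheta$. For small $\epsilon$, $\Omega$ has bounded second moment under both $p(\cdot;0,\varsigma_0)$ and the law of $e_i$. Furthermore,
$$\partial_rR(x;0,\lambda_0,\lambda_0)=\frac{x^3-\lambda_0x}{\lambda_0(N_k\lambda_0+x^2)},$$
so that
$$|\partial_rR|+|\partial_x\partial_rR|\le C(|r|+|\varsigma-\lambda_0|+|\varsigma_0-\lambda_0|+n^{-1})\,\Omega(x).$$

Say that $F_i$ has *size* $a_i$ if $|F_i|+\|\nabla F_i\|\le\xi_i\Omega(e_i)$, where $\xi_i$ depends only on $y_{-k}$ and has every $L^p$ norm $O(a_i)$. By the chain rule, (B.4) and Step 2:

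- $\partial^jR_i(\phi_0,\lambda)$ has size $\varrho^2$ for $1\le j\le3$.
- $R_i(\phi,\lambda)-R_i(\phi_0,\lambda)$ and its $\lambda$-derivative have size $\varrho c_i$.

For the second item, write the difference as an integral along the segment joining the two values of $(r,\varsigma)$.

Each of these functions $F_i$ integrates to zero in $x$ against $p(\cdot;0,\varsigma_i(g_0))$. The Hellinger distance between that density and the true conditional law $\mathcal N(0,v_i(g_0))$ of $e_i$ is at most $C\{|\varsigma_i(g_0)-v_i(g_0)|+n^{-1/2}\}$. By Cauchy–Schwarz, $\mathbb E_0(F_i\mid y_{-k})$ has $L^2$ norm $O(a_in^{-1/2})$. Together with (C.2), this gives $\mathbb E_0(\sum_iF_i)^2\le C\sum_ia_i^2$.

Since $\epsilon$ is arbitrary, we conclude for $j=1,2$ that
$$\begin{gathered}\|\partial^jR(\phi_0,\lambda)\|_\infty\prec\varrho^2,\qquad\sum_i\partial^jR_i(\phi_0,\lambda)\prec\varrho h^{-1},\\ \|R(\phi,\lambda)-R(\phi_0,\lambda)\|\prec\varrho h^{1/2},\qquad\sum_i\{R_i(\phi,\lambda)-R_i(\phi_0,\lambda)\}\prec\varrho h^{1/2}.\end{gathered}\tag{C.5}$$

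**Step 4: comparison.** Parts (a), (d) and the first bound in (c) follow from (C.4), (C.5) and the case of means. Now apply (C.2) to $F_i=e_i^2\xi_i\xi_i'$, where $\xi=\partial^je_{\lambda'}$ and $\xi'$ is $\partial^le_\lambda$ or $d(\phi,\lambda)$, and to the derivatives of these products. Since $\mathbb E_0(e_i^2\mid y_{-k})=\lambda_0+O(\varrho^2)$, we obtain
$$\begin{aligned}(\partial^lX_\lambda)^\top\partial^jX_{\lambda'}-\lambda_0^{-1}(\partial^le_\lambda)^\top\partial^je_{\lambda'}&\prec\varrho h^{-2},\\ Y(\phi,\lambda)^\top\partial^jX_{\lambda'}-\lambda_0^{-1}d(\phi,\lambda)^\top\partial^je_{\lambda'}&\prec\varrho h^{-1/2}.\end{aligned}$$
With (C.1), these transfer (b) and the rest of (c) from means to densities. ∎

## Appendix D. Proof of Theorem 3.1

By Lemma B.1, $\|e(\phi,\lambda_0)\|^2=\|e\|^2+2W(\phi)+O_P(h)$. By Proposition B.2, the gaps between the values $h^{-1/2}W(\phi)$ are bounded away from zero in probability. So, with probability tending to one, $\hat\phi_n$ and $\check\phi_n$ are the unique minimiser and maximiser of $W$, and they differ. The symmetry of every subsequential limit gives part 2. Part 3 follows because $\{\hat\phi_n=\phi\}$ and $\{\check\phi_n=\phi\}$ are asymptotically disjoint, and are complementary when there are two ranges.

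For part 1, write $x_w=\int X_\lambda\,dw$ and $y_w=\int Y\,dw$. By Lemma C.1(a), their entries tend to zero uniformly. Near zero, $\rho(x)\asymp x^2$, $\rho'(x)=x+O(x^2)$, and $\rho''$ is bounded.

*Localisation.* Lemma C.1 and (C.1) give, uniformly in $w$ and with probability tending to one,
$$L(w)\ge ch^{-2}\Delta(w)^2-\xi_n\{h^{-1}\Delta(w)+h^{1/2}\},\qquad\xi_n\prec1 .$$
A point mass with $|\lambda-\lambda_0|\le Ch$ has $L\prec1$. Hence
$$\Delta(\hat w)\prec h .\tag{D.1}$$

*Expansion.* Let $w$ be any random probability measure on $G_\phi\times\Lambda$ with $\Delta(w)\prec h$. Then
$$\|x_w\|\prec1,\qquad\|x_w\|_\infty\prec h\varrho,\qquad\|y_w\|\prec h^{1/2},\qquad\int|\lambda-\lambda_0|\,dw\prec h^{1/2}.$$
Lemma C.1(c) and (C.1) give $x_w^\top y_w\prec h^{1/2+\kappa}$. Put $L_0(w)=\int\ell_\lambda\,dw+\sum_i\rho(x_{w,i})$, which depends only on the $\lambda$-marginal of $w$. Taylor's theorem and Lemma C.1(d) yield
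$$L(w)-L_0(w)-\lambda_0^{-1}\sum_\phi w(\phi)W(\phi)\prec h^{1/2+\kappa}.\tag{D.2}$$

*A competitor.* Construct $w'$ from $\hat w$ as follows. For $\lambda$ in a small fixed neighbourhood of $\lambda_0$, move the mass at $(\phi,\lambda)$ to decay $\hat\phi_n$. Split it between the two nearest points of $\Lambda_{\hat\phi_n,n}$ that bracket $\lambda$, preserving its mean. By (D.1), the mass left unmoved is $\prec h$.

For any smooth $F(\lambda)$,
$$\Big\|\int F\,d(w'-\hat w)\Big\|\le Ch^2\max_{j=1,2}\sup_\lambda\|\partial^jF\| .\tag{D.3}$$
Hence $\Delta(w')\prec h$, $\|x_{w'}-x_{\hat w}\|\prec h$ and $L_0(w')-L_0(\hat w)\prec h$. Since $L(\hat w)\le L(w')$, (D.2) gives
$$\sum_\phi\hat w(\phi)\,h^{-1/2}\{W(\phi)-W(\hat\phi_n)\}\prec h^\kappa .$$
The gaps are bounded away from zero in probability, so $\hat w(\hat\phi_n)\to1$. With (D.1), this proves part 1.

For minimisation over single candidates, move the point mass to the nearest candidate with decay $\hat\phi_n$. The mesh $O(h^2)$ gives (D.3) again, and the rest of the argument is unchanged. ∎

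## Appendix E. Proofs of Theorems 3.2 and 3.3

The bounds on $G_k$, $\hat f_k$ and $Q_k$ also hold for the full data, for which we drop the index $k$. In particular, (C.3) gives
$$\hat\theta(g)-\lambda_0/\lambda\prec\varrho .\tag{E.1}$$

*Proof of Theorem 3.2.* Let $u=(I+T_\phi)\Gamma_\phi(\cdot-s_0)|_{\mathcal D}$, so that $\mu_\phi=\zeta(u)$. We also have
$$V_\phi=\max\{F(s_0)^2:\ F|_{\mathcal D}=0,\ \|F\|_\phi\le1\}.$$
This is positive because $s_0\notin\overline{\mathcal D}$. It is strictly decreasing in $\phi$ because the norm is strictly increasing, and it is at most $\phi^{-2\nu}$.

Under candidate $g$, the posterior of $z(s_0)$ is Student with $2a_\sigma+n$ degrees of freedom. Its location is $\langle u,\hat f(g)\rangle$ and its squared scale is $\hat\theta(g)\{V_\phi+\lambda\langle u,G(g)u\rangle\}$. At $\lambda_0$ the location tends to $\mu_\phi$ by (B.4), and its $\lambda$-derivative is uniformly $O_P(1)$. By (B.3) and (E.1), this posterior converges to $\mathcal N(\mu_\phi,V_\phi)$ in total variation, uniformly on shrinking neighbourhoods of $\lambda_0$. Theorem 3.1(1) gives the first assertion.

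The endpoints of the stacked interval are therefore $\mu_{\hat\phi_n}\pm qV_{\hat\phi_n}^{1/2}+o_P(1)$. Applying Theorem 3.1(3) to the events $\{|z(s_0)-\mu_\phi|\le qV_\phi^{1/2}\}$ gives (3.1). Under $\mathbb P_0$, the error $z(s_0)-\mu_{\phi_1}$ is centred Gaussian with variance at least $V_{\phi_0}$. The properties of $V_\phi$ above give the remaining claims. ∎

*Proof of Theorem 3.3.* Put
$$J(\lambda)=\log\frac{\det\{\Gamma_\phi(\chi)+\lambda I\}}{\det\{\Gamma_{\phi_0}(\chi)+\lambda I\}},\qquad D(\lambda)=Q(\phi,\lambda)-Q(\phi_0,\lambda).$$
By (C.3), $D\prec1$ and $\partial D\prec1$. By (B.2),
$$\partial J=\operatorname{Tr}\{SG(\phi_0,\lambda)T_\phi G(\phi,\lambda)S^*\}=O(\log n).$$
Expanding (3.2) gives, uniformly on $\Lambda$,
$$\log\frac{m(\phi,\lambda)}{m(\phi_0,\lambda)}=a_\sigma\log\frac{b_\phi}{b_{\phi_0}}-\frac{J(\lambda)}2-\frac{2(b_\phi-b_{\phi_0})+D(\lambda)}{2\hat\theta(\phi_0,\lambda)}+o_P(1).\tag{E.2}$$

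Now $\exp\{-J(\lambda_0)/2-D(\lambda_0)/2\}=\mathbb E_0(\mathcal L_\phi\mid y)$, and this converges to $\mathcal L_\phi$ in $L^1$. Indeed, $\mathcal L_\phi$ is an $L^1$ limit of bounded Lipschitz functions of finitely many $\zeta(u)$, and each $\zeta(u)$ is consistently estimated by (B.4).

Thus (E.2) is $\prec1$ on $\Lambda$. For any $c>0$, it converges in probability, uniformly on $|\lambda-\lambda_0|\le n^{-c}$, to
$$\log\big\{\mathcal L_\phi\,\mathrm{IG}(1;a_\sigma,b_\phi)/\mathrm{IG}(1;a_\sigma,b_{\phi_0})\big\}.$$
With (D.1), this proves $\tilde w(\phi)\to\pi_\infty(\phi)$.

For the full posterior, it remains to show that $\lambda$ concentrates at a polynomial rate. Let $x_1,\dots,x_n$ be the eigenvalues of $\Gamma_{\phi_0}(\chi)$ and put
$$\gamma_j=\frac{\lambda(x_j+\lambda_0)}{\lambda_0(x_j+\lambda)} .$$
Then $\lambda Q(\phi_0,\lambda)=\lambda_0\sum_j\gamma_j\eta_j^2$ with independent standard normal $\eta_j$. By (B.3), $\sum_j|\gamma_j-1|\le Ch^{-2}$, and likewise for its $\lambda$-derivatives. Hence (3.2) gives
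$$\log\frac{m(\phi_0,\lambda)}{m(g_0)}+\frac12\sum_j(\gamma_j-1-\log\gamma_j)\prec h^{-1}+\varrho h^{-2}.$$
The sum is comparable to $(\lambda-\lambda_0)^2\sum_jx_j^2/(x_j+\lambda_0)^2$. Applying Lemma A.4 to the measure with mass $h^2x_j$ at each $x_j$ shows that this is comparable to $h^{-2}(\lambda-\lambda_0)^2$.

The set $|\lambda-\lambda_0|\le h$ has prior mass at least $ch$. So the posterior mass of $|\lambda-\lambda_0|>h^{\kappa/3}$ tends to zero in probability, and the posterior probability of $\phi$ tends to $\pi_\infty(\phi)$.

The limits for $z(s_0)$ follow from the uniform convergence in the proof of Theorem 3.2. Finally, $\tilde w$ and $\hat w$ have the same $\lambda$-marginal, so (D.2) and Proposition B.2 give $L(\tilde w)-L(\hat w)=O_P(h^{1/2})$. ∎
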